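# A SHORT PROOF OF STRONG CONVERGENCE FOR HYBRID VISCOSITY APPROXIMATION METHODS WITH MEIR–KEELER CONTRACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Cheng's two strong convergence theorems in Hilbert space. They concern an implicit and an explicit viscosity algorithm for finding a common solution, assumed to exist, of two monotone inclusions and countably many fixed point problems. Both theorems are deduced from one estimate for the iteration mappings on a sphere centered at the limit. No boundedness or asymptotic regularity of the iterates is established beforehand, and no lemma on real sequences is used. For the explicit algorithm, the viscosity weights tend to zero and are not summable, the relaxation weights stay away from one, and the step sizes obey the usual bounds. No condition on differences of successive parameters is needed.

**Keywords.** Implicit and explicit iteration; Maximal monotone operator; Meir–Keeler contraction; Viscosity approximation; $W$-mapping.

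## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We write $\mathrm{Fix}(T)$ for the fixed point set of a mapping $T$, and call $T$ *nonexpansive* when it is $1$-Lipschitz. For $\alpha>0$, a mapping $F:C\to H$ is *$\alpha$-inverse-strongly monotone* when $\langle Fx-Fy,x-y\rangle\ge\alpha\|Fx-Fy\|^2$ on $C$. A mapping $f:H\to H$ is a *Meir–Keeler contraction* [13] when every $\varepsilon>0$ admits a $\delta>0$ such that
$$\varepsilon\le\|x-y\|<\varepsilon+\delta\quad\Longrightarrow\quad\|f(x)-f(y)\|<\varepsilon .$$
Given nonexpansive mappings $T_k:C\to C$ and numbers $\lambda_k\in(0,1)$, the *$W$-mappings* [17] are $W_n=U_{n,1}$, where
$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I\quad(1\le k\le n).$$
By downward induction, each $U_{n,k}$ is a nonexpansive self-mapping of $C$ that fixes every common fixed point of the $T_i$.

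In 2000, Moudafi [14] used a contraction to select a particular fixed point of a nonexpansive mapping. Marino and Xu [12] added a strongly positive linear operator $A$ to this viscosity method in 2006, and Takahashi [21] applied their scheme to monotone inclusions in 2013. In 2022, Cheng [8] combined these ingredients with $W$-mappings and a Meir–Keeler contraction $f$. For maximal monotone operators $B,G$ with domains in $C$, put
$$R_\rho=(I+\rho B)^{-1}(I-\rho F),\qquad Q_\eta=(I+\eta G)^{-1},\qquad S_n=W_nR_{\rho_n}Q_{\eta_n}.$$
Cheng's algorithms are
$$x_n=\alpha_n\gamma f(x_n)+(I-\alpha_nA)S_nx_n \tag{1.1}$$
and
$$x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nA\big)S_nx_n. \tag{1.2}$$
Theorems 3.3 and 3.5 of [8] assert, under conditions on the parameters, that both converge strongly to the solution of a variational inequality over the common solution set. They are proved separately. The argument for (1.2) passes through boundedness, estimates for differences of consecutive operators, Suzuki's lemma [19], the limit mapping $\lim_nW_n$, and Xu's recurrence lemma [22].

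The shortest alternative that we can assemble from the literature uses strongly nonexpansive sequences [4]. Halpern's iteration for such sequences was treated by Aoyama and Kimura [3] and, in Banach spaces, by Aoyama and Toyoda [6]. Aoyama and Kohsaka [5] gave a viscosity version for quasinonexpansive mappings. On this route one verifies the hypotheses for the operators, bounds the iterates, and combines Maingé's index selection lemma [11] with Xu's lemma, or uses their joint form in [16]. One then reaches $f$ and $A$ by comparison with a Halpern sequence, following Suzuki [18] and Aoyama and Kimura [2]. The implicit algorithm needs a separate theorem of Browder type. For quantitative results on related viscosity schemes, see [9, 24].

Our purpose is to replace these convergence arguments by one estimate. Write (1.2) as $x_{n+1}=\Phi_nx_n$ and let $\omega$ be the expected limit. Under the assumptions of Section 3, we show that for each $r>0$ there is $c>0$ such that, for all large $n$,
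$$\|\Phi_nx-\omega\|\le\|x-\omega\|-c\alpha_n\qquad\text{whenever }\|x-\omega\|\ge r. \tag{1.3}$$
Since $\Phi_n$ is nonexpansive for large $n$, it suffices to check (1.3) on the sphere $\|x-\omega\|=r$. There all quantities are bounded, and one weak compactness argument settles the matter. Each theorem then takes a few lines. Of the alternative route, only the verification for the operators remains, and we prove it in full. The boundedness step, the sequence lemmas, the comparison sequence and the second convergence proof are all removed.

Section 2 contains four elementary lemmas. Section 3 proves (1.3) and the two theorems. Section 4 records the consequences for the applications considered in [8].

## 2. Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. Besides basic Hilbert space theory, the main proofs use three textbook facts [7].

- The resolvents of a maximal monotone operator are single-valued and defined on all of $H$.
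- A nonexpansive mapping on a closed convex set has a closed convex fixed point set.
- The projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive, and a point $p\in D$ equals $P_Dx$ exactly when $\langle x-p,z-p\rangle\le0$ for all $z\in D$.

The lemmas of this section are known in substance, and we prove them for completeness. The first isolates a segment argument of the kind used in [18, Proposition 2] and [9, Lemma 2.2].

**Lemma 2.1.** *Let $g:H\to H$ be nonexpansive, let $y,w\in H$, and let $r,d>0$. If the inequality $\|gx-w\|\le\|x-y\|-d$ holds whenever $\|x-y\|=r$, then it holds whenever $\|x-y\|\ge r$.*

*Proof.* Let $z$ be the point of the segment $[y,x]$ at distance $r$ from $y$. Then
$$\|gx-w\|\le\|x-z\|+\|gz-w\|\le\|x-z\|+r-d=\|x-y\|-d.\qquad\square$$

Call $g:H\to H$ *weakly contractive* if it is nonexpansive and every $r>0$ admits a $d>0$ such that
$$\|gx-gy\|\le\|x-y\|-d\qquad\text{whenever }\|x-y\|\ge r. \tag{2.1}$$
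This is a variant of the notions in [1, 15].

**Lemma 2.2.** *Every Meir–Keeler contraction on $H$ is weakly contractive. Every weakly contractive mapping has exactly one fixed point.*

*Proof.* Let $f$ be a Meir–Keeler contraction. The choice $\varepsilon=\|x-y\|$ shows that $f$ is nonexpansive. Given $r>0$, take $\delta$ for $\varepsilon=r/2$ and let $0<d<\min\{\delta,r/2\}$. If $\|x-y\|=\varepsilon+d$, then $\|f(x)-f(y)\|<\varepsilon=\|x-y\|-d$. Since $\varepsilon+d<r$, Lemma 2.1 with $w=f(y)$ gives (2.1).

Now let $g$ be weakly contractive, and put $x_n=g^n(0)$ and $e_n=\|x_{n+1}-x_n\|$. The sequence $e_n$ is nonincreasing. Its limit is zero, since otherwise (2.1) would give $e_{n+1}\le e_n-d$ for a fixed $d>0$ and all $n$. If $\|x_n-x_m\|\ge r$, then
$$d\le\|x_n-x_m\|-\|x_{n+1}-x_{m+1}\|\le e_n+e_m,$$
which fails for large $n,m$. Hence $\{x_n\}$ is Cauchy, and its limit is a fixed point. Uniqueness follows from (2.1). $\square$

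**Lemma 2.3** (Browder's demiclosedness principle; see [7]). *Let $D\subset H$ be closed and convex and let $T:D\to H$ be nonexpansive. If $x_n\in D$, $x_n\rightharpoonup q$ and $x_n-Tx_n\to0$, then $q\in\mathrm{Fix}(T)$.*

*Proof.* We have $q\in D$ and $\|x_n-Tq\|\le\|x_n-Tx_n\|+\|x_n-q\|$. As weakly convergent sequences are bounded,
$$\|q-Tq\|^2=\lim_n\big(\|x_n-Tq\|^2-\|x_n-q\|^2\big)\le0.\qquad\square$$

The last lemma collects standard properties of forward–backward steps. Banach space versions are in [10].

**Lemma 2.4.** *Let $F:C\to H$ be $\alpha$-inverse-strongly monotone, let $B,G$ be maximal monotone with domains in $C$, and let $0<a\le\rho<2\alpha$. Then $R_\rho:C\to C$ is nonexpansive and $\mathrm{Fix}(R_\rho)=(F+B)^{-1}0$. For $u\in C$ and $p\in\mathrm{Fix}(R_\rho)$,*
$$\Big(1-\frac{\rho}{2\alpha}\Big)\|u-R_\rho u\|^2\le\|u-p\|^2-\|R_\rho u-p\|^2, \tag{2.2}$$
$$\|u-R_au\|\le\|u-R_\rho u\|. \tag{2.3}$$
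*The same holds for $Q_\rho:H\to C$, for all $u\in H$ and $0<a\le\rho$, with fixed point set $G^{-1}0$ and with the factor $1$ on the left of (2.2).*

*Proof.* The equation $y=R_\rho u$ means that $(u-y)/\rho-Fu\in By$. This identifies the fixed points. Let also $y'=R_\rho u'$, and put $e=(u-u')-(y-y')$ and $h=Fu-Fu'$. The assumptions on $B$ and $F$ give
$$\langle e,y-y'\rangle\ge\rho\langle h,y-y'\rangle\ge\rho\big(\alpha\|h\|^2-\|h\|\|e\|\big)\ge-\frac{\rho}{4\alpha}\|e\|^2 .$$
Therefore
$$\|u-u'\|^2=\|(y-y')+e\|^2\ge\|y-y'\|^2+\Big(1-\frac{\rho}{2\alpha}\Big)\|e\|^2 .$$
This proves nonexpansiveness and, with $u'=p$, also (2.2).

Next put $s=u-R_\rho u$, $s'=u-R_au$ and $\theta=a/\rho\le1$. Monotonicity of $B$ and the Cauchy–Schwarz inequality yield
$$0\ge\langle s'-\theta s,s'-s\rangle\ge(\|s'\|-\theta\|s\|)(\|s'\|-\|s\|).$$
Thus $\|s'\|\le\|s\|$, which is (2.3). For $Q_\rho$, replace $(B,F,C)$ by $(G,0,H)$, so that $h=0$. $\square$

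## 3. Main Results

We use the notation $W_n,R_\rho,Q_\eta,S_n$ of Section 1. The following assumptions hold throughout this section.

- **(H1)** Each $T_k:C\to C$ is nonexpansive and $0<\lambda_k<1$. The mapping $F:C\to H$ is $\alpha$-inverse-strongly monotone, $B$ and $G$ are maximal monotone with domains in $C$, and
$$\Gamma=\bigcap_{k\ge1}\mathrm{Fix}(T_k)\cap(F+B)^{-1}0\cap G^{-1}0\ne\emptyset .$$
- **(H2)** The mapping $f:H\to H$ is a Meir–Keeler contraction. The operator $A$ is bounded, linear and self-adjoint, $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ on $H$ with $\bar\gamma>0$, and $|\gamma|\le\bar\gamma$.
- **(H3)** $\alpha_n\in(0,1)$ and $\alpha_n\to0$; $\ 0<a\le\rho_n\le b<2\alpha$; $\ \eta_n>0$ and $\liminf_n\eta_n>0$.

After decreasing $a$, we may assume that $\eta_n\ge a$ for all $n$. By Lemma 2.4, $\Gamma$ is closed and convex, and each $S_n:H\to C$ is nonexpansive and fixes every point of $\Gamma$.

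**Lemma 3.1.** *(i) Let $S:H\to H$ be nonexpansive, and let $t>0$ and $\beta\ge0$ satisfy $t\|A\|\le1-\beta$. Then $\Phi=t\gamma f+\beta I+((1-\beta)I-tA)S$ satisfies*
$$\|\Phi x-\Phi y\|\le\|x-y\|-t\bar\gamma\big(\|x-y\|-\|f(x)-f(y)\|\big). \tag{3.1}$$
*In particular, $\Phi$ is weakly contractive.*

*(ii) There is exactly one $\omega\in\Gamma$ such that*
$$\langle(A-\gamma f)\omega,z-\omega\rangle\ge0\qquad\text{for all }z\in\Gamma. \tag{3.2}$$

*Proof.* (i) The self-adjoint operator $(1-\beta)I-tA$ lies between $0$ and $(1-\beta-t\bar\gamma)I$. Hence
$$\|\Phi x-\Phi y\|\le t\bar\gamma\|f(x)-f(y)\|+\beta\|x-y\|+(1-\beta-t\bar\gamma)\|x-y\|,$$
which is (3.1). Since $f$ is weakly contractive, so is $\Phi$.

(ii) Fix $t>0$ with $t\|A\|\le1$. The solutions of (3.2) are the fixed points of $P_\Gamma(t\gamma f+I-tA)$. This mapping is weakly contractive by (i) with $S=I$ and $\beta=0$, so Lemma 2.2 applies. $\square$

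The next lemma is all that we need to know about the structure of $S_n$. It combines a form of strong nonexpansiveness [4] with a form of the known condition (Z); see [2, Section 2 and the proof of Theorem 3.4]. The induction in its proof is an asymptotic version of the usual strict convexity argument for $W$-mappings [17].

**Lemma 3.2.** *Let $p\in\Gamma$ and $r>0$, and let $n\to\infty$ through an infinite set of indices. Suppose that $\|z_n-p\|=r$, $z_n\rightharpoonup q$ and $\|S_nz_n-p\|\to r$. Then $S_nz_n-z_n\to0$ and $q\in\Gamma$.*

*Proof.* Put $u_n=Q_{\eta_n}z_n$ and $y_n=R_{\rho_n}u_n$. Since
$$\|S_nz_n-p\|\le\|y_n-p\|\le\|u_n-p\|\le r,$$
all these distances tend to $r$. By (2.2), $z_n-u_n\to0$ and $u_n-y_n\to0$. By (2.3), also $z_n-Q_az_n\to0$ and $u_n-R_au_n\to0$. Lemma 2.3 gives $q\in G^{-1}0\cap(F+B)^{-1}0$.

Fix $k$ and suppose that $\|U_{n,k}y_n-p\|\to r$. For $k=1$ this is the hypothesis. For $n\ge k$, put $t_n=T_kU_{n,k+1}y_n$, so that
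$$\|t_n-p\|\le\|U_{n,k+1}y_n-p\|\le r. \tag{3.3}$$
As $U_{n,k}y_n=\lambda_kt_n+(1-\lambda_k)y_n$, expanding the square gives
$$\|U_{n,k}y_n-p\|^2\le r^2-\lambda_k(1-\lambda_k)\|t_n-y_n\|^2 .$$
Hence $t_n-y_n\to0$. It follows that $\|t_n-p\|\to r$, and (3.3) gives $\|U_{n,k+1}y_n-p\|\to r$. By induction, for every fixed $k$,
$$U_{n,k}y_n-y_n=\lambda_k(T_kU_{n,k+1}y_n-y_n)\to0 .$$
The case $k=1$, together with $y_n-z_n\to0$, yields $S_nz_n-z_n\to0$. The cases $k$ and $k+1$ yield
$$\|T_ky_n-y_n\|\le\|y_n-U_{n,k+1}y_n\|+\|T_kU_{n,k+1}y_n-y_n\|\to0 .$$
Since $y_n\rightharpoonup q$, Lemma 2.3 gives $T_kq=q$ for every $k$. $\square$

Let $\omega$ be the solution of (3.2), and put $v=\gamma f(\omega)-A\omega$. Given $\beta_n\in[0,1]$, define
$$\Phi_n=\alpha_n\gamma f+\beta_nI+\big((1-\beta_n)I-\alpha_nA\big)S_n .$$
Then
$$\Phi_n\omega=\omega+\alpha_nv,\qquad\langle v,z-\omega\rangle\le0\quad(z\in\Gamma). \tag{3.4}$$
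We come to the main estimate.

**Lemma 3.3.** *Suppose that $\limsup_n\beta_n<1$. For each $r>0$ there are $c>0$ and $N$ such that, for all $n\ge N$, the mapping $\Phi_n$ is nonexpansive and*
$$\|\Phi_nx-\omega\|\le\|x-\omega\|-c\alpha_n\qquad\text{whenever }\|x-\omega\|\ge r. \tag{3.5}$$

*Proof.* Consider only $n$ so large that $\alpha_n\|A\|\le1-\beta_n$. Then Lemma 3.1(i) applies to $\Phi_n$. Take $d$ from (2.1) for $f$ and $r$, and put $c=\bar\gamma d/2$.

By Lemma 2.1, it suffices to prove (3.5) when $\|x-\omega\|=r$. Suppose that this fails for infinitely many $n$. For those $n$, choose $z_n$ and put $w_n=\Phi_nz_n$, so that
$$\|z_n-\omega\|=r,\qquad\|w_n-\omega\|>r-c\alpha_n. \tag{3.6}$$
Pass to a subsequence along which $z_n\rightharpoonup q$.

First, we identify the weak limit of $w_n$. The points $z_n$ and $S_nz_n$ lie within distance $r$ of $\omega$, so $M=\sup_n\|\gamma f(z_n)-AS_nz_n\|$ is finite, and
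$$\|w_n-\beta_nz_n-(1-\beta_n)S_nz_n\|\le M\alpha_n. \tag{3.7}$$
From (3.6) and (3.7),
$$0\le(1-\beta_n)\big(r-\|S_nz_n-\omega\|\big)\le(M+c)\alpha_n .$$
Thus $\|S_nz_n-\omega\|\to r$. Lemma 3.2 gives $q\in\Gamma$ and $S_nz_n-z_n\to0$. By (3.7), $w_n\rightharpoonup q$.

Second, (3.1) gives $\|w_n-\Phi_n\omega\|\le r-2c\alpha_n$. Using (3.4), the Cauchy–Schwarz inequality and (3.6), we obtain
$$\begin{aligned}
\alpha_n\langle v,w_n-\omega\rangle&=\|w_n-\omega\|^2-\langle w_n-\Phi_n\omega,w_n-\omega\rangle\\
&\ge\|w_n-\omega\|\big(\|w_n-\omega\|-\|w_n-\Phi_n\omega\|\big)\\
&\ge(r-c\alpha_n)\,c\alpha_n .
\end{aligned}$$
Divide by $\alpha_n$ and pass to the limit. This gives $\langle v,q-\omega\rangle\ge cr>0$, which contradicts (3.4). $\square$

Both convergence theorems now follow.

**Theorem 3.4.** *Assume (H1)–(H3), and let $\alpha_n\|A\|\le1$ for all $n$, as is the case when $\|A\|\le1$. Then (1.1) has exactly one solution $x_n$ for each $n$, and $\{x_n\}$ converges strongly to the unique solution $\omega\in\Gamma$ of (3.2).*

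*Proof.* Take $\beta_n=0$. Then (1.1) reads $x_n=\Phi_nx_n$, which has exactly one solution by Lemmas 3.1(i) and 2.2. Given $r>0$, take $N$ from Lemma 3.3. A fixed point of $\Phi_n$ cannot satisfy the inequality in (3.5), so $\|x_n-\omega\|<r$ for all $n\ge N$. $\square$

**Theorem 3.5.** *Assume (H1)–(H3). Let $\sum_n\alpha_n=\infty$, and let $\beta_n\in[0,1]$ satisfy $\limsup_n\beta_n<1$. Then, for every $x_1\in H$, the sequence defined by (1.2) converges strongly to the unique solution $\omega\in\Gamma$ of (3.2).*

*Proof.* Put $s_n=\|x_n-\omega\|$. Given $r>0$, take $c$ and $N$ from Lemma 3.3, and enlarge $N$ so that $\alpha_n\|v\|\le r$ for $n\ge N$. For such $n$, Lemma 3.3 and (3.4) give
$$s_n\ge r\ \Longrightarrow\ s_{n+1}\le s_n-c\alpha_n,\qquad\quad s_n<r\ \Longrightarrow\ s_{n+1}\le s_n+\alpha_n\|v\|<2r .$$
Since $\sum_n\alpha_n=\infty$, the first implication forces $s_m<r$ for some $m\ge N$. The two implications then give $s_n<2r$ for all $n\ge m$, by induction. As $r$ was arbitrary, $x_n\to\omega$. $\square$

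**Remark 3.6.** (i) Theorems 3.4 and 3.5 contain Theorems 3.3 and 3.5 of [8], respectively. For the explicit algorithm, we have not used the assumptions
$$\|A\|\le1,\qquad\liminf_n\beta_n>0,\qquad\rho_{n+1}-\rho_n\to0,\qquad\eta_{n+1}-\eta_n\to0$$
made there. Neither theorem needs $\sup_k\lambda_k<1$, or the conditions that [8] places on an $L$-function associated with $f$. Such relaxations are to be expected from [3, 5, 6, 18]; our contribution is the proof.

(ii) In [8] the condition on $\gamma$ is written $\gamma\le\bar\gamma$, and the estimates there tacitly take $\gamma\ge0$. Assumption (H2) covers this range. Some lower bound is necessary: if $A=I$, $f=-I/2$ and $\gamma=-2$, then every point of $\Gamma$ solves (3.2).

(iii) The last step of the proof of [8, Theorem 3.5] applies Xu's lemma along a subsequence $\{x_{n_i}\}$. The recurrence obtained there controls $x_{n_i+1}$ rather than $x_{n_{i+1}}$, and $\sum_i\alpha_{n_i}$ need not diverge. The present proof avoids this difficulty, because (3.5) holds for every large $n$.

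(iv) The closing argument of Theorem 3.5, in which a sequence descends to a threshold and then stays near it, is familiar; compare [18, 23]. The simplification comes from proving the descent for the mappings themselves on a single sphere, before any iterates are considered.

## 4. Applications

The weaker conditions carry over to the applications in [8, Section 4]. We state them for the explicit algorithm. In this section the $T_k$ and $\lambda_k$ are as in (H1), assumptions (H2) and (H3) hold, $\sum_n\alpha_n=\infty$, and $\beta_n\in[0,1]$ satisfies $\limsup_n\beta_n<1$.

Let $\phi:C\times C\to\mathbb R$ be convex and lower semicontinuous in its second variable. Suppose that, for all $x,y,z\in C$,
$$\phi(x,x)=0,\qquad\phi(x,y)+\phi(y,x)\le0,\qquad\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y).$$
Put
$$EP(\phi)=\{x\in C:\phi(x,y)\ge0\ \ \forall y\in C\},\qquad VI(C,F)=\{x\in C:\langle Fx,y-x\rangle\ge0\ \ \forall y\in C\}.$$
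By [20], there is a maximal monotone operator $G_\phi$ with domain in $C$ and zero set $EP(\phi)$. Its resolvent $Q^\phi_\eta$ sends $x$ to the unique $z\in C$ such that $\eta\phi(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$.

**Theorem 4.1.** *Let $\phi$ be as above, let $F:C\to H$ be $\alpha$-inverse-strongly monotone, and suppose that $\Gamma=\bigcap_k\mathrm{Fix}(T_k)\cap VI(C,F)\cap EP(\phi)$ is nonempty. Then (1.2), with $S_n=W_nP_C(I-\rho_nF)Q^\phi_{\eta_n}$, converges strongly to the solution of (3.2).*

*Proof.* Apply Theorem 3.5 with $G=G_\phi$ and with $B$ the normal cone operator of $C$. This $B$ is maximal monotone, its resolvents equal $P_C$, and $(F+B)^{-1}0=VI(C,F)$. $\square$

When $F$ is the gradient of a differentiable convex function, $VI(C,F)$ is the set of its minimizers over $C$. Theorem 4.1 therefore covers constrained convex minimization with an inverse-strongly monotone gradient. Our last result concerns split feasibility.

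**Theorem 4.2.** *Let $L\ne0$ be a bounded linear operator from $H$ to a real Hilbert space $H_2$, and let $V:H_2\to H_2$ be nonexpansive. Let $B,G$ be maximal monotone with domains in $C$, and take $\alpha=1/(2\|L\|^2)$ in (H3). Suppose that*
$$\Gamma=\bigcap_k\mathrm{Fix}(T_k)\cap B^{-1}0\cap G^{-1}0\cap L^{-1}(\mathrm{Fix}(V))\ne\emptyset .$$
*Then (1.2), with $F=L^*(I-V)L$, converges strongly to the solution of (3.2).*

*Proof.* The mapping $I-V$ is $\frac12$-inverse-strongly monotone, so $F$ is $\alpha$-inverse-strongly monotone. Fix $p\in\Gamma$. If $0\in Fz+Bz$, then monotonicity of $B$ gives
$$0\ge\langle Fz,z-p\rangle=\langle(I-V)Lz,Lz-Lp\rangle\ge\tfrac12\|(I-V)Lz\|^2 .$$
Hence $Lz\in\mathrm{Fix}(V)$, $Fz=0$ and $0\in Bz$. The converse implication is immediate, so $(F+B)^{-1}0=B^{-1}0\cap L^{-1}(\mathrm{Fix}(V))$. Theorem 3.5 now applies. $\square$
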